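\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\All}{\mathrm{All}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\iu}{\mathrm{i}}

\title{On Multi-Relational Link Prediction with Additive Models:\\ Five Obstructions to Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which embedding models for knowledge base completion can represent every ranking of triples, and which models subsume each other. These questions have so far been answered one model at a time. We answer them for all \emph{additive} model classes, which include the standard bilinear and translation-based models as well as ensembles of arbitrary scoring functions. We show that there are exactly five obstructions to universality. As a result, a class is universal if and only if it fits one fixed knowledge base with four entities and two relations. Universal classes are also equally economical: under a curvature condition that cannot be dropped, any two with polynomial scoring functions need the same embedding size, up to a constant factor, on every individual knowledge base. Finally, we classify all additive classes up to subsumption on triples with distinct subject and object, and we prove that subsumption becomes undecidable once self-loops are ranked too.
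\end{abstract}

\section{Introduction}

An embedding model for link prediction assigns parameters to the entities and relations of a knowledge base (KB) and ranks candidate facts with a scoring function. Many scoring functions have been proposed, often on the grounds that they can represent something that earlier ones cannot.

\citet{wang} made such comparisons precise. They call a model class \emph{universal} if it can produce every ranking, say that one class \emph{subsumes} another if it can produce all rankings of the other, and ask for the embedding size needed to be \emph{consistent} with a given KB. They studied these questions for five models and proposed to combine models into relation-level ensembles. Later work has supplied separate constructions or counterexamples for further models \citep{kazemi,tucker,boxe,expressive,gao}. This leaves the underlying question open: which properties of a scoring function determine what it can represent, and how much does the choice of function affect the size needed?

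In this paper, we answer the question for every model class that is closed under weighted sums of scores. We call such classes \emph{additive}. Most standard models are additive, since embeddings can be concatenated, and so are the ensembles of any model. Our main results are as follows.

\begin{itemize}
\item \emph{Universality.} There are exactly five maximal additive classes that are not universal (Th.~\ref{th:five}). One fixed KB with four entities and two relations is inconsistent with all five, so any additive class that fits it can produce every ranking of every KB. The scoring function need not even be continuous.
\item \emph{Size.} Consider a universal class with an analytic scoring function whose curvature takes both signs. On every KB, it is consistent at a size within a constant factor of the size that ComplEx needs for that KB. For polynomial scoring functions, the converse bound holds too (Th.~\ref{th:size}). Up to constants, the required size is therefore a property of the KB alone. Relation-level ensembles do not need the curvature condition.
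\item \emph{Subsumption.} If triples with equal subject and object are ignored, every additive class is described by two entries of a short list, and subsumption is inclusion of these entries (Th.~\ref{th:class}). If these triples are included, subsumption is undecidable (Th.~\ref{th:undec}).
\end{itemize}

Tab.~\ref{tab:summary} shows what the results say about some familiar models. For example, RotatE is universal, and TransE can rank the pairs of distinct entities arbitrarily under every $L_p$ norm with $1\le p<\infty$, except for the Euclidean norm.

\begin{table}[t]
\centering
\caption{Summary for some standard models. A class is universal if and only if it has no obstruction (Th.~\ref{th:five}). The last two columns determine subsumption on pairs of distinct entities (Th.~\ref{th:class}). A plus sign between models denotes their ensembles.}
\label{tab:summary}
\medskip
\begin{tabular}{llll}
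\toprule
Model & Obstructions & Slices $\overline V_0$ & Differences $\overline V_1$\\
\midrule
RESCAL, HolE, ComplEx & none & $\All$ & $\All$\\
RotatE & none & $\All$ & $\All$\\
DISTMULT & $\Ob_c$ & $\Sym$ & $\Sym$\\
TransE-$L_2$ & $\Ob_+,\Ob_\delta,\Ob_q,\Ob_c$ & $\Sym+\Bias$ & $\Bias_{\R(1,-1)}$\\
TransE-$L_p$, $p\ne2$ & $\Ob_+,\Ob_\delta$ & $\All$ & $\All$\\
DISTMULT + TransE-$L_2$ & $\Ob_c$ & $\Sym+\Bias$ & $\Sym+\Bias$\\
DISTMULT + TransE-$L_p$, $p\neq2$ & none & $\All$ & $\All$\\
\bottomrule
\end{tabular}
\end{table}

\section{Multi-Relational Link Prediction}

Write $[N]=\{1,\dots,N\}$. A KB with $N$ entities and $K$ relations is a tensor $B\in\{0,1\}^{N\times N\times K}$, whose ones are called \emph{facts}. A model produces a \emph{scoring tensor} $S\in\R^{N\times N\times K}$ with slices $S_1,\dots,S_K$ and entries $s_k(i,j)$. We denote by $E_{ij}$ the matrix with a single one at position $(i,j)$, and by $I$ both the identity matrix and the tensor all of whose slices are the identity.

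\subsection{Preliminaries}

We identify a model class $\M$ with the sets $\M(N,K)$ of scoring tensors that it can produce, for all $N,K\ge1$. The following notions are those of \citet{wang}. The \emph{ranking tensor} $\pi(S)$ replaces each entry by its dense rank within its slice, so that the largest score has rank 1 and ties are kept. A class $\M'$ \emph{subsumes} $\M$ if $\pi(\M(N,K))\subseteq\pi(\M'(N,K))$ for all $N,K$. A class is \emph{universal} if it produces every ranking tensor. A tensor $S$ is \emph{consistent} with $B$ if, in each slice, every fact scores strictly higher than every non-fact. A class is consistent with $B$ if one of its tensors is. We say that subsumption or universality holds \emph{off the diagonal} if it holds when all entries $s_k(i,i)$ are deleted before ranking.

Three linear forms on matrices $X=(x_{ij})$ are used throughout:
\begin{align*}
\delta_{ij}(X)&=x_{ii}-x_{jj},\\
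q_{ij}(X)&=x_{ii}+x_{jj}-x_{ij}-x_{ji},\\
c_{ijl}(X)&=x_{ij}+x_{jl}+x_{li}-x_{ji}-x_{lj}-x_{il}.
\end{align*}
The first compares two self-loops. The second compares two self-loops with the links between their entities. The third compares the two orientations of a triangle. All three vanish on constant matrices, and $q$ and $c$ vanish on all matrices of the form $(u_i+v_j)$. We say that a form \emph{vanishes on} a set of matrices if it is zero for all members and all indices.

\subsection{Additive Models}

Given arbitrary maps $\sigma:[N']\to[N]$ and $\tau:[K']\to[K]$, the corresponding \emph{relabeling} of $S$ is the $N'\times N'\times K'$ tensor with entries $s_{\tau(k)}(\sigma(i),\sigma(j))$. Every class in which scores are computed from freely chosen embeddings is closed under relabeling, because embeddings can be permuted, dropped, and copied.

\begin{definition}
A class is \emph{additive} if it is closed under relabeling and under linear combinations with nonnegative coefficients, and if it contains all tensors with constant slices.
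\end{definition}

The last requirement is harmless, as adding a constant to a slice does not change its ranking. The main examples arise from a \emph{block}, by which we mean any function $f:A\times\Omega\times A\to\R$ on nonempty sets $A$ and $\Omega$. Let $\M^f_r$ consist of the tensors
\begin{equation}\label{eq:block}
s_k(i,j)=b_k+\sum_{t=1}^r w_t\,f(a_{it},\rho_{kt},a_{jt}),\qquad a_{it}\in A,\ \rho_{kt}\in\Omega,\ w_t\ge0,\ b_k\in\R.
\end{equation}
We call $r$ the \emph{size}. The class $\M^f=\bigcup_r\M^f_r$ is additive.

\paragraph{Bilinear models.} DISTMULT \citep{distmult} has the block $a\rho b$ over $\R$, and ComplEx \citep{complex} has the block $\operatorname{Re}(a\rho\bar b)$ over $\C$. HolE \citep{hole} produces the same rankings as ComplEx \citep{hayashi}. RESCAL \citep{rescal} is additive because relation matrices can be combined block-diagonally.

\paragraph{Translation-based models.} TransE-$L_p$ \citep{transe}, for $1\le p<\infty$, has the rankings of the block $-|a+\rho-b|^p$ over $\R$. RotatE \citep{rotate} has the block $-|ae^{\iu\rho}-b|^p$ with $a,b\in\C$, $\rho\in\R$, and $p=1$; its Euclidean variant has $p=2$. For all blocks listed so far, the weights $w_t$ can be absorbed into the embeddings. Thus $\M^f_r$ has exactly the rankings of the usual model of size $r$.

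\paragraph{Ensembles.} Take scoring tensors $S^1,\dots,S^r$ from any collection of classes that are closed under relabeling. A \emph{model-level ensemble} \citep{krompass} has slices $b_k+\sum_tw_tS^t_k$ with $w_t\ge0$. A \emph{relation-level ensemble} \citep{wang} has slices $b_k+\sum_tw_{kt}S^t_k$ with real weights, which are fitted separately for each relation. Either kind of ensemble forms an additive class.

\section{Subsumption and Expressiveness}

For an additive class $\M$, let $\Lin(N,K)$ be the linear span of $\M(N,K)$. The class $\Lin$ is closed under relabeling. We first show that $\M$ and $\Lin$ differ only on the diagonal, and then determine all possibilities for $\Lin$.

\subsection{Subsumption}

\begin{lemma}\label{lem:avg}
For every $S\in\Lin$ there is $\lambda\in\R$ such that $S+\lambda I\in\M$.
\end{lemma}
\begin{proof}
Write $S=S^+-S^-$ with $S^\pm\in\M$. Sum the relabelings of $S^-$ over all pairs of permutations $(\sigma,\tau)$. The sum takes one value at all diagonal positions and one value at all other positions, so it equals $\lambda I$ plus a constant. Omitting the term with $\sigma$ and $\tau$ the identity shows that $\lambda I-S^-\in\M$. Now add $S^+$.
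\end{proof}

A \emph{type} $V$ is a sequence of linear spaces $V(N)\subseteq\R^{N\times N}$ that contain the constant matrices and are closed under relabeling of entities. We associate two types with $\M$, the type of its slices and the type of differences between its slices:
\[
V_0(N)=\Lin(N,1),\qquad V_1(N)=\{S_1-S_2: S\in\Lin(N,2)\}\subseteq V_0(N).
\]

\begin{lemma}\label{lem:rel}
A tensor $S$ lies in $\Lin$ if and only if $S_1\in V_0$ and $S_k-S_1\in V_1$ for all $k$.
\end{lemma}
\begin{proof}
Necessity follows by dropping relations. Conversely, if $(X,Y)\in\Lin(N,2)$, then $(X-Y,0)=(X,Y)-(Y,Y)\in\Lin(N,2)$. By relabeling, we can place any element of $V_1$ in one slice and zeros in all others. We can also place one element of $V_0$ in all slices. Every $S$ as in the statement is a sum of such tensors.
\end{proof}

Let $\Sym$ denote the symmetric matrices with zero diagonal and $\Skew$ the skew-symmetric matrices. For a subspace $W\subseteq\R^2$, let $\Bias_W$ be spanned by the constants and the matrices $(\alpha u_i+\beta u_j)$ with $(\alpha,\beta)\in W$ and $u\in\R^N$. We write $\Bias$ for $\Bias_{\R^2}$, and we call the matrices $(u_i-u_j)$ \emph{gradients}.

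\begin{lemma}\label{lem:type}
Let $V$ be a type, and let $W$ be the space of all $(\alpha,\beta)$ with $\left(\begin{smallmatrix}\alpha+\beta&\alpha\\ \beta&0\end{smallmatrix}\right)\in V(2)$. Then $V$ is the sum of the following spaces: $\Bias_W$; $\Sym$, unless $q$ vanishes on $V$; and $\Skew$, unless $c$ vanishes on $V$.
\end{lemma}
\begin{proof}
We first show that $V$ contains these spaces. The relabelings of the displayed matrix are the matrices $(\alpha u_i+\beta u_j)$ with $u\in\{0,1\}^N$. Hence $\Bias_W\subseteq V$.

Suppose that $q$ does not vanish, and pick $X\in V(2)$ with $q_{12}(X)\ne0$. If $X'$ is $X$ with the two entities exchanged, then
\begin{equation}\label{eq:swap}
X+X'=\text{const}-q_{12}(X)\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}
The relabelings of the last matrix are the \emph{cut matrices} $C_J$, $J\subseteq[N]$, which have a one wherever exactly one of the two entities lies in $J$. Since $C_{\{i\}}+C_{\{j\}}-C_{\{i,j\}}=2(E_{ij}+E_{ji})$ for $i\ne j$, we get $\Sym\subseteq V$.

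Suppose that $c$ does not vanish, and pick $X\in V(3)$ with $c_{123}(X)\ne0$. The sum of the six permuted copies of $X$, each multiplied by the sign of its permutation, is $c_{123}(X)Z$. Here $Z$ is the skew-symmetric matrix with $z_{12}=z_{23}=z_{31}=1$. The relabelings of $Z$ that use only labels 1 and 2 span the gradients. Now relabel by $i\mapsto1$, $j\mapsto2$, and all other entities $\mapsto3$. Subtracting the gradient with $u_i=-1$, $u_j=1$, and $u=0$ elsewhere leaves $3(E_{ij}-E_{ji})$. Thus $\Skew\subseteq V$.

For the reverse inclusion, decompose $X\in V(N)$ as
\[
x_{ij}=\tfrac12(x_{ii}+x_{jj})-\tfrac12q_{ij}(X)+y_{ij},\qquad y_{ij}=\tfrac12(x_{ij}-x_{ji}).
\]
The second term lies in $\Sym$, and it is zero if $q$ vanishes. The third lies in $\Skew$, and it is the gradient $(y_{i1}-y_{j1})$ if $c$ vanishes. After subtracting elements of the listed spaces, we are therefore left with a matrix $(u_i+v_j)\in V$, and we may assume $u_N=v_N=0$. Restricting it to the entities $l$ and $N$ shows that $(u_l,v_l)\in W$ for every $l$. Hence $u_i+v_j=\sum_l(u_l\mathbf 1_{i=l}+v_l\mathbf 1_{j=l})$ defines an element of $\Bias_W$.
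\end{proof}

Denote by $\overline V$ the result of deleting the diagonals from a type $V$. Off the diagonal, $\Sym$ contains the matrices $(u_i+u_j)$. We therefore put $\widehat W=W+\R(1,1)$ if $\Sym\subseteq V$, and $\widehat W=W$ otherwise. Note also that $\Skew\subseteq V$ implies $(1,-1)\in W$. Up to constants, $\overline V$ is thus one of
\begin{equation}\label{eq:list}
\Bias_W\ \ (W\subseteq\R^2),\qquad\Sym,\qquad\Skew,\qquad\Sym+\Bias,\qquad\Skew+\Bias,\qquad\All,
\end{equation}
where $\All=\Sym+\Skew$ imposes no constraint.

\begin{theorem}\label{th:class}
Let $\M$ and $\M'$ be additive classes with types $V_0,V_1$ and $V_0',V_1'$. Then $\M'$ subsumes $\M$ off the diagonal if and only if $\overline V_0\subseteq\overline{V_0'}$ and $\overline V_1\subseteq\overline{V_1'}$. In this case, $\M'$ reproduces the off-diagonal scores of $\M$ exactly.
\end{theorem}
\begin{proof}
Sufficiency and the last statement follow from Lemmas~\ref{lem:avg} and~\ref{lem:rel}. In the rest of the proof, all rankings are off the diagonal.

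Suppose that $\M'$ subsumes $\M$. By Lemma~\ref{lem:avg}, every ranking of $V_0$ is a ranking of $V_0'$. If $X\in V_1$, then $(X,-X)\in\Lin$, so some $(Y_1,Y_2)\in\M'$ has the same ranking as $(X,-X)$. Then $Y_1-Y_2\in V_1'$ has the same ranking as $X$. It remains to show, for arbitrary types, that $\overline V\subseteq\overline{V'}$ whenever every ranking of $V$ is a ranking of $V'$. We treat the summands of Lemma~\ref{lem:type} in turn and write $t_{ij}=x_{ij}+x_{ji}$.

If $\Sym\not\subseteq V'$, then $q$ vanishes on $V'$, and so $t_{12}+t_{34}=t_{13}+t_{24}$ on $V'$. This excludes the ranking of $E_{12}+E_{21}+E_{34}+E_{43}$, so $\Sym\not\subseteq V$. If $\Skew\not\subseteq V'$, then $c$ vanishes on $V'$. This excludes the ranking of $Z$, so $\Skew\not\subseteq V$.

Finally, suppose that $(\alpha,\beta)\in W\setminus\widehat{W'}$. We find a matrix $(\alpha u_i+\beta u_j)$ whose ranking $V'$ cannot produce. Since $\dim\widehat{W'}\le1$, there are three cases. If $\overline{V'}=\Sym$, then $\alpha\ne\beta$, and any nonconstant $u$ will do. If $\overline{V'}=\Skew$, then $\alpha+\beta\ne0$ and $t_{12}=t_{34}$ on $V'$, and we take $u=(1,1,0,0)$.

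In the third case, all matrices of $V'$ have the form $(\alpha'v_i+\beta'v_j)$ up to a constant, for a fixed $(\alpha',\beta')$ that is linearly independent of $(\alpha,\beta)$. If $\alpha'=0$, these matrices ignore the subject while $\alpha\ne0$; the case $\beta'=0$ is symmetric. So let $\alpha'\beta'\ne0$. Choose $n\ge1$ such that $(m\beta+l\alpha)(m\beta'+l\alpha')$ takes both signs for integers $|m|,|l|\le n$. Let $u$ take each value in $\{m\beta+l\alpha:0\le m,l\le n\}$ twice, and suppose that $v$ gives the same ranking.

Two entities with the same $u$-value are tied against any third entity, so $v_i=h(u_i)$ for some function $h$. Every ordered pair of values occurs off the diagonal. Varying the subject (if $\alpha\ne0$) or the object (if $\beta\ne0$) shows that $h$ is strictly monotone. The ties $\alpha(x+\beta)+\beta y=\alpha x+\beta(y+\alpha)$ give
\[
\alpha'\bigl(h(x+\beta)-h(x)\bigr)=\beta'\bigl(h(y+\alpha)-h(y)\bigr)
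\]
for all $x,y$ for which the terms are defined. Both sides thus equal a constant $\gamma\alpha'\beta'$, and $h(m\beta+l\alpha)=h(0)+\gamma(m\beta'+l\alpha')$. By the choice of $n$, this function is not strictly monotone, a contradiction.
\end{proof}

For instance, consider classes that have free subject and object biases for each relation. Off the diagonal, there are then exactly nine of them: each of $\Sym$ and $\Skew$ is absent, shared by all relations, or freely available to each relation.

We next show that no effective classification exists once the diagonal is included. For this we need an exact description of TransE-$L_1$, which is of independent interest.

\begin{theorem}\label{th:l1}
Let $f(a,\rho,b)=-|a+\rho-b|$. Then $S\in\M^f$ if and only if every slice has a constant diagonal and no directed cycle has an average score above that constant. In particular, TransE-$L_1$ subsumes TransE under every norm, and it is consistent with a KB if and only if each relation is reflexive or acyclic.
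\end{theorem}
\begin{proof}
Under any norm, the diagonal scores of TransE are $-\|\rho\|$. Along a cycle of length $\ell$, the vectors $a_i+\rho-a_j$ sum to $\ell\rho$, so the triangle inequality gives the cycle condition.

Conversely, take two blocks with the same entity embeddings $u$. For large $M$, give relation $k$ the embeddings $(M,M)$ and all other relations $(M,-M)$. This produces $-2M-2(u_i-u_j)$ in slice $k$ and constants elsewhere. Hence gradients can be added to each slice independently.

Next, for $i\ne j$, take one block with $a_i=1$, $a_j=-1$, and all other entities at 0. Let $\rho_k=-1$ and $\rho_{k'}=2$ for $k'\ne k$. Since $-|y|=y-2\max(y,0)$, this produces $-2E_{ij}$ in slice $k$ and zero elsewhere, up to gradients and constants. So each slice can independently be any sum of a constant, a gradient, and a nonpositive matrix with zero diagonal.

Now let $X$ have zero diagonal and no cycle of positive sum. Let $u_i$ be the largest sum along a walk that starts at $i$, where the empty walk is allowed. Then $x_{ij}\le u_i-u_j$, so $X$ has the required form.

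For the last statement, a constant diagonal forces a relation to contain all self-loops or none. In the second case, a cycle of facts would violate the cycle condition. Conversely, for a reflexive relation, score facts by 0 and non-facts by $-1$. For an acyclic relation, score facts by 1, self-loops by 0, and all other pairs by $-N$.
\end{proof}

\begin{theorem}\label{th:undec}
For semialgebraic blocks defined over $\mathbb Q$, subsumption off the diagonal is decidable. In contrast, no algorithm decides whether TransE-$L_1$ subsumes $\M^g$, given a block $g$ computed by a ReLU network with rational weights.
\end{theorem}
\begin{proof}
Up to constant slices, each element of $\Lin(3,2)$ is a linear combination of at most 18 one-block tensors. Hence $\Lin(3,2)$ is first-order definable over the reals, and so are the data of Lemma~\ref{lem:type} for $V_0$ and $V_1$. The proof of Th.~\ref{th:class} shows that $\overline V\subseteq\overline{V'}$ if and only if $W\subseteq\widehat{W'}$ and $V'$ contains each of $\Sym$ and $\Skew$ that $V$ contains. The first claim thus follows from the decidability of the theory of the reals \citep{tarski}.

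For the second claim, we use that it is undecidable whether a two-counter machine, started with empty counters, reaches its halting state with empty counters \citep{minsky}. Write configurations as points $(\text{state},\text{counter},\text{counter})\in\mathbb Z^3$, and let $a^0\ne a^1$ be the initial and the final configuration. The program is a finite set of \emph{moves} $(D,v)$, each of which adds $v\in\mathbb Z^3$ to a configuration in $D\subseteq\R^3$. The set $D$ fixes the state and may require one counter to be $=0$ or $\ge1$. All distances below are $L_1$ distances. An integer point outside $D$ has distance at least 1 from $D$. Define a block on $A=\R^3$ that ignores the relation by
\[
-g(a,b)=\min\Bigl\{\|a-b\|,\ \ \min_{(D,v)}\bigl[\operatorname{dist}(a,D)+\|a+v-b\|\bigr],\ \ \|a-a^1\|+\|b-a^0\|-1\Bigr\}.
\]
It is built from affine functions by sums, minima, and maxima, so a ReLU network computes it. Also $g(a,a)=0$. Call $-g(a,b)$ the \emph{cost} of a step from $a$ to $b$. We claim that $\R^3$ contains a closed walk of negative cost if and only if the machine reaches $a^1$.

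If it does, its run followed by the step from $a^1$ to $a^0$ has cost at most $-1$. Conversely, take a closed walk of negative cost and label each step by a term that attains the minimum. The third term must occur; cut the walk at all such steps. Charge each resulting segment with the costs of its steps, the distance of its first point from $a^0$, and the distance of its last point from $a^1$. The total cost is the sum over all segments of the charge minus 1, so some segment has charge less than 1.

Follow this segment with an integer point $x$ that starts at $a^0$, stays put on steps of the first kind, and adds $v$ on steps labeled $(D,v)$. By induction, the distance from $x$ to the current point $a$ of the walk is at most the charge accumulated so far. Before a step labeled $(D,v)$, we thus have $\operatorname{dist}(x,D)\le\|x-a\|+\operatorname{dist}(a,D)<1$, so $x\in D$ and the move is legal. At the end, $\|x-a^1\|<1$, so $x=a^1$. This proves the claim.

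If there is no closed walk of negative cost, TransE-$L_1$ subsumes $\M^g$ by Th.~\ref{th:l1}. Otherwise, let $y_1,\dots,y_\ell$ be such a walk, so that $\ell\ge2$. Use $\ell$ entities and $\ell$ blocks of weight 1 with $a_{it}=y_{i+t}$, taking indices modulo $\ell$. Every pair $(i,i+1)$ then has a positive score, and every self-loop has score 0. By Th.~\ref{th:l1}, TransE-$L_1$ cannot produce this ranking.
\end{proof}

\subsection{Universality}

Unlike subsumption, universality has a simple criterion even when the diagonal is included. We define five additive classes, the \emph{obstructions}, by the following conditions on $S$. Each condition is required for all indices.
\begin{align*}
\Ob_+&:\ q_{ij}(S_k)\ge0, & \Ob_\delta&:\ \delta_{ij}(S_k)=\delta_{ij}(S_{k'}),\\
\Ob_-&:\ q_{ij}(S_k)\le0, & \Ob_q&:\ q_{ij}(S_k)=q_{ij}(S_{k'}),\\
&& \Ob_c&:\ c_{ijl}(S_k)=c_{ijl}(S_{k'}).
\end{align*}
We also define a KB $B^*$ and a ranking tensor $P^*$ with two relations each:
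\[
B^*_1=\begin{pmatrix}1&1&0&0\\0&0&1&0\\1&0&0&0\\0&0&0&1\end{pmatrix},\quad B_2^*=1-B_1^*,\qquad\qquad
P_1^*=\begin{pmatrix}1&2&3\\3&1&2\\2&3&3\end{pmatrix},\quad P_2^*=4-P_1^*.
\]

\begin{theorem}\label{th:five}
For an additive class $\M$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\M$ contains every real tensor.
\item[(b)] $\M$ is universal.
\item[(c)] $\M$ is consistent with every KB.
\item[(d)] $\M$ is consistent with $B^*$.
\item[(e)] $\M$ produces the ranking $P^*$.
\item[(f)] $\M$ is contained in none of $\Ob_+,\Ob_-,\Ob_\delta,\Ob_q,\Ob_c$.
\end{enumerate}
The five obstructions are exactly the maximal additive classes that are not universal.
\end{theorem}
\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) and (b)$\Rightarrow$(e) are immediate.

Let $S$ be consistent with $B^*$. Then $\delta_{12}$, $q_{14}$, and $c_{123}$ are positive on $S_1$ and negative on $S_2$, so $S$ lies in no obstruction. If instead $\pi(S)=P^*$, the same holds for
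\begin{align*}
\delta_{23}&=(x_{22}-x_{23})+(x_{23}-x_{33}),\\
q_{12}&=(x_{11}-x_{12})+(x_{22}-x_{21}),\\
c_{123}&=(x_{12}-x_{13})+(x_{23}-x_{21})+(x_{31}-x_{32}).
\end{align*}
Thus each of (d) and (e) implies (f).

Assume (f). As $\M$ is not contained in $\Ob_\delta$, $\Ob_q$, or $\Ob_c$, none of $\delta,q,c$ vanishes on $V_1$. By Lemma~\ref{lem:type}, $V_1$ contains $\Sym+\Skew$, which consists of all matrices with zero diagonal. Since $\delta$ does not vanish, $W$ contains some $(\alpha,\beta)$ with $\alpha+\beta\ne0$, which supplies all diagonals. So $V_1$ contains every matrix, and $\Lin$ contains every tensor by Lemma~\ref{lem:rel}.

Now let $X\in\M(2,1)$. By Eq.~\eqref{eq:swap}, $\M$ contains $-q_{12}(X)C_J$ for all $J\subseteq[N]$. Summing over $J$, removing a constant, rescaling, and copying the slice gives $q_{12}(X)I\in\M(N,K)$. As $\M$ is contained in neither $\Ob_+$ nor $\Ob_-$, the factor $q_{12}(X)$ takes both signs. Hence $\M$ contains all real multiples of $I$, and Lemma~\ref{lem:avg} gives $\M=\Lin$. This proves (a).

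For maximality, it remains to check that no obstruction is contained in another. On three entities, the tensors $(-I,-I)$, $(I,I)$, $((\mathbf 1_{i=1})_{ij},0)$, and $(Z,0)$ lie in all obstructions except $\Ob_+$, $\Ob_-$, $\Ob_\delta$, and $\Ob_c$, respectively. Every obstruction other than $\Ob_q$ contains $(I,0)$ or $(-I,0)$, while $\Ob_q$ contains neither.
\end{proof}

No smaller test than $P^*$ is possible, since $\Ob_c$ contains all tensors with two entities and all tensors with one relation. For semialgebraic blocks over $\mathbb Q$, condition (f) is a first-order sentence, so universality is decidable.

The theorem also shows that several notions of expressiveness coincide for additive classes. Condition (c) is what is commonly called full expressiveness, with one threshold per relation. Moreover, the proof for $P^*$ only compares entries in the same row or column. A class that can reproduce all rankings for queries of the form $R(i,?)$ and $R(?,j)$ can therefore do so for $R(?,?)$ as well.

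\subsection{Consistent Ranking}

For a block $f$ and a KB $B$, let $\size_f(B)$ be the least $r\ge1$ such that $\M^f_r$ is consistent with $B$. We begin with worst-case bounds, whose constants do not depend on the block.

\begin{theorem}\label{th:worst}
Let $f$ be any block such that $\M^f$ is universal. A KB with $m\ge1$ facts has $\size_f(B)\le30\min\{m,NK,N^2\}$. For $N\ge2$, every ranking tensor is produced at size $30\min\{NK,N^2\}\lceil2\log_2N\rceil$.
\end{theorem}
\begin{proof}
Consider four entities $(x,y)\in\{0,1\}^2$ and two relations $z\in\{0,1\}$. Let $T$ give the score $xzy'$ to subject $(x,y)$, relation $z$, and object $(x',y')$. By Th.~\ref{th:five}, $T\in\M^f$. Modulo constant slices, such tensors form a space of dimension 30, so $T\in\M^f_{30}$ by Carath\'eodory's theorem for cones. The indicator tensor of any box $J_1\times J_2\times J_3$ is a relabeling of $T$. Every Boolean tensor with $m$ ones is a sum of at most $\min\{m,NK,N^2\}$ such indicators, taken over single facts or over fibers. For a ranking tensor $P$, apply this to each binary digit of $N^2-P$.
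\end{proof}

Worst-case bounds say little about structured KBs, which may have far smaller embeddings. We now compare blocks on each individual KB.

Call $f$ \emph{analytic} if $A\subseteq\R^d$ and $\Omega\subseteq\R^{d'}$ are open and connected and $f$ is real-analytic. Its \emph{curvatures} are the numbers
\[
\kappa(a,\rho,v)=\frac{\partial^2}{\partial x\,\partial y}f(a+xv,\rho,a+yv)\Big|_{x=y=0},\qquad a\in A,\ \rho\in\Omega,\ v\in\R^d.
\]
Two entities embedded at $a$ and $a+\varepsilon v$ have $q=\kappa\varepsilon^2+O(\varepsilon^3)$, so curvature is the infinitesimal version of $q$. Call $f$ \emph{two-sided} if its curvatures take both signs, or if for every $\rho$ there is $\rho'$ with $f(\cdot,\rho',\cdot)=-f(\cdot,\rho,\cdot)$. Call $f$ \emph{separable} if it is a finite sum of products $\phi(a)\chi(\rho)\psi(b)$ of real functions, as every polynomial is.

\begin{theorem}\label{th:size}
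Let $f$ be an analytic, two-sided block such that $\M^f$ is consistent with $B^*$. There is a constant $C$ depending only on $f$ such that, for all $N$, $K$, and $B\in\{0,1\}^{N\times N\times K}$,
\[
\size_f(B)\le C\,\size_{\mathrm{ComplEx}}(B).
\]
If $f$ is also separable, then $C$ can be chosen such that $\size_{\mathrm{ComplEx}}(B)\le C\size_f(B)$ as well.
\end{theorem}

The proof has to overcome two difficulties. First, Lemma~\ref{lem:avg} uses about $N!\,K!$ terms to perform a subtraction, and we can afford only a bounded number. We replace permutations of the entities by rotations of their coordinates. Second, an entity has the same embedding as subject and as object, so derivatives of $f$ mix the two roles. We separate the roles at the price of a factor $(i-j)^\nu$ with $\nu$ even, which does not affect signs off the diagonal.

\begin{proof}
A \emph{kernel} is a real function $G(p,z,p')$ of the feature vectors $p,p'$ of two entities and the feature vector $z$ of a relation. Primes always refer to the object. An \emph{instance} of $G$ is a tensor $(G(p_i,z_k,p_j))$, for any $N$, $K$, and features. Say that $G$ is \emph{reachable} if there is an $r$ such that all instances of $G$ lie in the topological closure of $\M^f_r$. Nonnegative combinations of reachable kernels are reachable. So is the result of any \emph{substitution} $G(\phi(p),\chi(z),\phi(p'))$, since its instances are instances of $G$. Hence
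\[
\G=\{G: G\text{ and }-G\text{ are reachable}\}
\]
is closed under linear combinations and substitutions, and it contains the constants.

\medskip\noindent\emph{Step 1: All Taylor terms lie in $\G$.}
Fix any $a_0\in A$ and $\rho_0\in\Omega$. Let $F_n(p,z,p')$ be the homogeneous part of degree $n$ in the Taylor series of $f(a_0+p,\rho_0+z,a_0+p')$. We show $F_n\in\G$ by induction on $n$. The case $n=0$ is clear. For any finite set of features and small $\varepsilon>0$, the tensor given by
\[
\varepsilon^{-n}\Bigl(f(a_0+\varepsilon p,\rho_0+\varepsilon z,a_0+\varepsilon p')-\sum_{m<n}\varepsilon^mF_m(p,z,p')\Bigr)
\]
lies in the closure of $\M^f_r$, for an $r$ that depends neither on the features nor on $\varepsilon$. Letting $\varepsilon\to0$ shows that $F_n$ is reachable. If $f$ can be negated through its relation embedding, $-F_n$ is reachable too.

Otherwise, the curvatures take both signs. For any angles $\theta,\theta'$, Taylor's formula gives
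\[
\sum_{\varphi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}}f\bigl(a+\varepsilon\cos(\theta+\varphi)v,\ \rho,\ a+\varepsilon\cos(\theta'+\varphi)v\bigr)
=b(\varepsilon)+2\varepsilon^2\kappa(a,\rho,v)\cos(\theta-\theta')+O(\varepsilon^3),
\]
where $b(\varepsilon)$ does not depend on the angles. Subtract $b(\varepsilon)$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. Doing so for both signs of $\kappa$ shows that $\cos(\theta-\theta')\in\G$.

Now consider an instance of $F_n$. For large $M$, write the coordinates of its features as $p_{it}=M\cos\theta_{it}$ and $z_{kt}=M\cos\eta_{kt}$. A \emph{shift} adds an angle $\varphi_t$ to $\theta_{it}$ for all $i$ and an angle $\psi_t$ to $\eta_{kt}$ for all $k$, where these $d+d'$ angles range independently over the multiples of $2\pi/(n+1)$ in $[0,2\pi)$. Each of the $(n+1)^{d+d'}$ shifts gives an instance of $F_n$. Let $H$ be their sum.

Every monomial of $F_n$ is a product over coordinates. Up to a constant, entity coordinate $t$ contributes a factor $\cos^{l}(\theta_{it}+\varphi_t)\cos^{l'}(\theta_{jt}+\varphi_t)$ with $l+l'\le n$. This is a trigonometric polynomial of degree at most $n$ in $\varphi_t$, so its average over the $n+1$ angles equals its average over the circle. The latter is an even trigonometric polynomial of degree at most $n$ in $\theta_{it}-\theta_{jt}$. For the same reason, the factors of the relation coordinates average to constants that do not depend on $k$. Hence
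\[
H_k(i,j)=\sum_{\mu\in\{-n,\dots,n\}^d}h_\mu\cos(\mu\cdot\theta_i-\mu\cdot\theta_j)
\]
with real coefficients $h_\mu$. The zero shift is the original instance. Its negative is therefore the sum of the other shifts minus $H$. This is a nonnegative combination of boundedly many instances of $F_n$ and $\pm\cos(\theta-\theta')$. Thus $-F_n$ is reachable.

\medskip\noindent\emph{Step 2: Multilinear terms.}
Choose $v_0\in\R^{d'}$, and let $g(a,b)$ be the derivative of $f(a,\rho,b)$ with respect to $\rho$ at $\rho_0$ in direction $v_0$. Choose $v_1,\dots,v_n\in\R^d$. In $F_{n+1}$, substitute $\sum_t\lambda_tx_tv_t$ for the entity feature and $\lambda_0zv_0$ for the relation feature, where $x_1,\dots,x_n,z$ are now scalar features. The result lies in $\G$ for all real $\lambda_0,\dots,\lambda_n$ and is a polynomial in these numbers. By interpolation, its coefficients lie in $\G$. The coefficient of $\lambda_0\cdots\lambda_n$ is
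\begin{equation}\label{eq:multi}
z\sum_{J\subseteq[n]}\gamma_J\prod_{t\in J}x_t\prod_{t\notin J}x_t'\ \in\ \G.
\end{equation}
Here $\gamma_J$ is the derivative of $g$ at $(a_0,a_0)$, taken along $v_t$ in the first argument for $t\in J$ and along $v_t$ in the second argument for $t\notin J$.

\medskip\noindent\emph{Step 3: Separating subject and object.}
Introduce another scalar entity feature $u$. For $J\subseteq[n]$, put $U^J_t=u$ if $t\in J$ and $U^J_t=u'$ otherwise. The substitution $x_t\mapsto x_tu^{m_t}$ multiplies term $J$ of Eq.~\eqref{eq:multi} by $\prod_t(U_t^J)^{m_t}$. By linearity, we stay in $\G$ when we multiply each term $J$ by $Q(U^J)$, for any polynomial $Q$ in $n$ variables.

Fix a nonempty proper subset $J_0$ of $[n]$ with complement $J_1$, and an even number $\nu\ge n^2$. Take
\[
Q(U)=\prod_{s\in J_0,\ t\in J_1}(U_s-U_t)^{\nu_{st}}
\]
with positive integer exponents that sum to $\nu$. Then $Q(U^J)=0$ unless $J$ separates every $s\in J_0$ from every $t\in J_1$, that is, unless $J\in\{J_0,J_1\}$. In both remaining cases, $Q(U^J)=(u-u')^\nu$. Set one feature with index in $J_0$ to $x$, one with index in $J_1$ to $y$, and all other $x_t$ to 1. We obtain $z(u-u')^\nu(\gamma_{J_0}xy'+\gamma_{J_1}yx')\in\G$. Exchanging $x$ and $y$, and then adding or subtracting, gives
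\begin{equation}\label{eq:pm}
(\gamma_{J_0}\pm\gamma_{J_1})\,z\,(u-u')^\nu\,(xy'\pm yx')\ \in\ \G.
\end{equation}

\medskip\noindent\emph{Step 4: Using the test.}
The number $\gamma_{J_0}\pm\gamma_{J_1}$ is a derivative of $g^\pm(a,b)=g(a,b)\pm g(b,a)$ at $(a_0,a_0)$ that involves both arguments. Every such partial derivative arises in this way. If all of them are zero, then the analytic function
\[
g^\pm(a,b)-g^\pm(a,a_0)-g^\pm(a_0,b)+g^\pm(a_0,a_0)
\]
has zero Taylor series at $(a_0,a_0)$, so it vanishes on $A\times A$. All matrices $(g^\pm(a_i,a_j))$ then have the form $(u_i+v_j)$. Note that $q(X+X^T)=2q(X)$ and $c(X-X^T)=2c(X)$. For the sign $+$, it follows that $q$ vanishes on all matrices $(g(a_i,a_j))$. For the sign $-$, the same follows for $c$.

By Th.~\ref{th:five}, $\M^f\not\subseteq\Ob_q$. As $\Ob_q$ is additive, some one-block tensor lies outside it. So there are entity embeddings for which $q$, applied to $(f(a_i,\rho,a_j))$, is a nonconstant function of $\rho$. Since $\Omega$ is connected, this function has a nonzero derivative at some $\rho_0$ in some direction $v_0$. For this choice of $g$, some coefficient in Eq.~\eqref{eq:pm} with the sign $+$ is nonzero. In the same way, $\M^f\not\subseteq\Ob_c$ yields a possibly different choice with a nonzero coefficient for the sign $-$. We take a common $\nu$, divide by the two coefficients, and average, which gives
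\begin{equation}\label{eq:off}
z\,(u-u')^\nu\,xy'\in\G.
\end{equation}
Finally, $\M^f\not\subseteq\Ob_\delta$ yields a choice of $g$ for which $g(a,a)$ is not constant. Choose $a_0$ and $v_1$ such that its derivative at $a_0$ along $v_1$ is nonzero. For $n=1$, this derivative is $\gamma_{\{1\}}+\gamma_\emptyset$. After rescaling, Eq.~\eqref{eq:multi} gives
\begin{equation}\label{eq:diag}
z\,(\alpha x+\beta x')\in\G\quad\text{for some }\alpha,\beta\text{ with }\alpha+\beta=1.
\end{equation}

\medskip\noindent\emph{Step 5: Embedding the KB.}
Let a ComplEx model of size $r$ be consistent with $B$. Expand each coordinate into four real products and subtract a threshold from each slice. This gives a tensor $T_k(i,j)=\sum_{t=1}^{4r+1}x_{it}z_{kt}y_{jt}$ that is positive on facts and negative on non-facts. For small $\varepsilon>0$, the tensor
\[
s_k(i,j)=(i-j)^\nu\,T_k(i,j)+\varepsilon\bigl(\alpha T_k(i,i)+\beta T_k(j,j)\bigr)
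\]
has the same strict signs, both on and off the diagonal. Its first part is a sum of $4r+1$ instances of kernel~\eqref{eq:off}, with $u_i=i$. Its second part is a sum of $4r+1$ instances of kernel~\eqref{eq:diag}, with entity features $\varepsilon x_{it}y_{it}$. So it lies in the closure of $\M^f_{Cr}$, where $C$ depends only on $f$. Strict signs persist under small perturbations, so $\M^f_{Cr}$ is consistent with $B$.

For the converse, let $f$ be a sum of $m$ products. Up to constant slices, a tensor in $\M^f_r$ is a sum of $mr$ terms $x_iz_ky_j$. Each term takes three ComplEx coordinates, because with $a_i=x_i+\iu y_i$,
\[
x_iy_j=\tfrac14(x_i+y_i)(x_j+y_j)-\tfrac14(x_i-y_i)(x_j-y_j)+\tfrac12\operatorname{Re}(\iu\,a_i\bar a_j).\qedhere
\]
\end{proof}

\begin{corollary}
Let $f$ and $f'$ be two-sided polynomial blocks whose classes are universal. Then the ratio $\size_f(B)/\size_{f'}(B)$ lies between two positive constants, uniformly over all KBs $B$.
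\end{corollary}

Every upper or lower bound on the consistent size of one such model thus transfers to all others. This includes the bound $2\sum_k\operatorname{rrank}(B_k)$ in terms of rounding ranks that \citet{wang} proved for ComplEx.

Two-sidedness cannot be dropped. Consider the polynomial block
\[
f(a,\rho,b)=ab+\rho_1a+\rho_2(a-b)^3+\rho_3(a-b)^4,\qquad A=(-1,1),\ \Omega=(-1,1)^3.
\]
Two entities at distance $\Delta$ have $q=\Delta^2(1-2\rho_3\Delta^2)$, which takes both signs and depends on $\rho_3$. Also, $\delta$ depends on $\rho_1$ and $c$ on $\rho_2$. So $\M^f$ is universal by Th.~\ref{th:five}. The relation $\{(i,j):i\ne j\}$ requires $q_{ij}<0$ for all $i\ne j$, so any two entities must differ by more than $1/2$ in some block. Dividing $A$ into four intervals shows that $4^r\ge N$. In contrast, ComplEx is consistent with this relation at size 1, using the scores $-\cos(\theta_i-\theta_j)$ with distinct angles.

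\section{Standard Models and Relation-Level Ensembles}

\subsection{Standard Models}

We now verify Tab.~\ref{tab:summary}. Its first row is due to \citet{wang}. For the other rows, it suffices to evaluate $\delta$, $q$, and $c$ on a single block.

\paragraph{RotatE.} The entities $(1,-1)$ give $q=2^{p+1}$ for $\rho=0$ and $q=-2^{p+1}$ for $\rho=\pi$. The entities $(1,0)$ give $\delta=0$ and $\delta=-2^p$ for these two angles. The three cube roots of unity give $c=0$ for $\rho=0$ and $c\ne0$ for $\rho=2\pi/3$. Hence RotatE is universal. The Euclidean variant is analytic and separable, with curvatures $2|v|^2\cos\rho$. By Th.~\ref{th:size}, it needs the same size as ComplEx on every KB, up to a constant factor.

\paragraph{DISTMULT.} We have $\delta_{ij}=\rho(a_i^2-a_j^2)$ and $q_{ij}=\rho(a_i-a_j)^2$, and all slices are symmetric. So $\Ob_c$ is the only obstruction, and both types equal $\Sym$ off the diagonal.

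\paragraph{TransE.} For all $p$, we have $\delta=0$ and, by convexity, $q\ge0$. The entities $(0,1,2)$ give $(q_{12},c_{123})=(2,0)$ for $\rho=0$ and $(2^p-2,\ 2^{p+1}+1-3^p)$ for $\rho=1$. Each of the two components agrees only for $p=2$; for the second, note that $2(2/3)^p+3^{-p}$ is strictly decreasing. For $p\ne2$, we thus have $\overline V_1=\All$, and TransE-$L_p$ is universal off the diagonal. For $p=2$, the entries of the table can be read from the expansion $-(a-b)^2-2\rho(a-b)-\rho^2$.

\paragraph{Ensembles.} The model-level ensembles of several classes lie in an obstruction if and only if each of the classes does, and their types are the sums of the types of the classes. This gives the last two rows. In particular, DISTMULT and TransE-$L_1$ are universal together, although neither is universal alone.

\subsection{Relation-Level Ensembles}

For the ensembles of \citet{wang}, the five obstructions reduce to three, and no curvature condition is needed.

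\begin{corollary}
The relation-level ensembles of a collection of classes are universal if and only if each of $\delta$, $q$, and $c$ is nonzero on some slice of some member. If this holds for a single analytic block, then every KB $B$ is consistent with a relation-level ensemble of $O(\size_{\mathrm{ComplEx}}(B))$ copies of that block.
\end{corollary}
\begin{proof}
If one of the forms vanishes on all members, it vanishes on all ensembles. Otherwise, note that $(X,-X)$ is an ensemble for every slice $X$ of a member. These tensors avoid all five obstructions, and Th.~\ref{th:five} applies. For the second statement, apply Th.~\ref{th:size} to the two-sided block $\tilde f(a,(w,\rho),b)=wf(a,\rho,b)$ with $w\in\R$.
\end{proof}

\section{Related Work}

The closest work is that of \citet{wang}, whose definitions we use. They proved that RESCAL, HolE, and ComplEx are universal and that DISTMULT and TransE-$L_2$ are not. Their two negative arguments, symmetry and a constant diagonal, are special cases of $\Ob_c$ and $\Ob_\delta$. Full expressiveness has been shown separately for ComplEx \citep{complex}, SimplE \citep{kazemi}, TuckER \citep{tucker}, BoxE \citep{boxe}, and ExpressivE \citep{expressive}. Up to a constant, Th.~\ref{th:worst} extends the bound $\min\{NK,m+1\}$ for SimplE to every universal block. The negative results of \citet{kazemi} on translation-based models read facts as exact vector equations, whereas we consider rankings. \citet{hayashi} proved that HolE and ComplEx are equivalent with a linear change in size, and \citet{gao} compared several translation-based models by the orders of their scores. \citet{badreddine} gave necessary sizes for all models with a linear output layer. We are not aware of an earlier criterion, classification, or size equivalence for general scoring functions.

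\citet{xu} observed that ensembles of TransE can capture patterns such as symmetry; Th.~\ref{th:l1} gives the exact limit of this effect. \citet{meroue} measured how far trained models complement each other. \citet{ruffinelli} found that many differences between architectures shrink when they are trained in the same way. Th.~\ref{th:size} is a counterpart of that finding for representation.

Several of our tools have classical origins. Th.~\ref{th:five} has the form of the completeness criterion of \citet{post} for Boolean functions. Types are simple instances of representations of the category of finite sets \citep[see][]{wiltshire}. The proof of Lemma~\ref{lem:type} uses cut matrices \citep{deza} and the distinction between gradient and cyclic flows \citep{jiang}. Lemma~\ref{lem:avg} generalizes the idea of realizing any order of distances by perturbing a regular simplex \citep[see][]{bilu}. The potential in Th.~\ref{th:l1} is the usual one for cyclic monotonicity \citep{rockafellar}. Simulating machines by piecewise affine maps is a standard route to undecidability \citep{koiran}, and extracting Taylor terms by finite differences is familiar from the approximation theory of neural networks \citep{leshno}.

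\section{Conclusion}

We studied universality, subsumption, and consistency for all additive link prediction models. Five obstructions decide universality, and two types decide subsumption off the diagonal, while subsumption in general is undecidable. Among universal two-sided polynomial models, the choice of scoring function changes the size needed for any KB by at most a constant factor.

Our results concern what can be represented. The embeddings in Th.~\ref{th:size} may need high numerical precision, its constant may be large, and we make no claim about what training finds. Open problems include the size needed to reproduce full rankings instead of consistent ones, and the size needed by piecewise linear blocks on individual KBs.

\end{document}
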